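\documentclass[11pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*),leftmargin=2em}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\Ups}{\Upsilon}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\Ss}{\mathcal S}
\newcommand{\Ll}{\mathcal L}
\newcommand{\stp}{\mathrm{stop}}

\title{Exact ReLU realization of refinement iterates beyond lattices:\\
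a Pisot--Salem dichotomy via arithmetic delay lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider vector-valued refinement operators
\[
(W\gamma)(x)=\sum_{j\in J}A_j\gamma(\beta x-j)+B(x),\qquad x\in\R^d,
\]
whose dilation \(\beta>1\) need not be an integer and whose shifts need not lie in a lattice.
For algebraic data, and assuming \(\NP\not\subset\Ppoly\), we determine which dilations and shift
groups guarantee that the iterates have ReLU realizations of polynomial size. The condition is
that \(\beta\) be a Pisot or Salem number and that the normalized shifts lie in \(\Q(\beta)\).

The positive half is unconditional. Pisot dilations give exact realizations of fixed width and
depth \(O(n)\), and Salem dilations give polynomial width and depth \(O(n)\). In every other case,
for example for dilation \(3/2\) and integer shifts, we construct one stationary planar operator
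whose iterates encode an \(\NP\)-complete language. The key step is an arithmetic delay line, which
lets a finite automaton store polynomially many bits in the remainder of a base-\(\beta\)
expansion and recover them separately. The same condition governs rapid network approximation of
the limit functions.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and motivation}

Self-similarity is a standard explanation for the efficiency of deep networks. A function
produced by repeating one rule \(n\) times ought to be computable by about \(n\) small blocks of
layers. Daubechies et al.\ \cite{DDD} proved this for scalar binary refinement of a continuous
piecewise linear (CPwL) seed, and deduced exponential approximation rates for refinable
functions. A related result for fractal sets appears in \cite{DSD}.

Bolorkhuu and Gantumur \cite{BG} obtained fixed width and depth \(O(n)\) for vector-valued affine
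refinement with an integer dilation \(M\ge3\), using residual memory and offset frames. The binary
affine case \cite{BG2} and stage-dependent masks \cite{LW} followed. The most general result so
far, proved in \cite{atlas} and again in \cite{period}, covers every dimension and every expanding
matrix, provided that the matrix preserves a lattice containing the shifts. The lower bounds in
this literature count affine pieces and are linear in \(n\).

A lattice is not part of the idea of self-similarity. Two-scale equations with real dilations and
shifts go back at least to \cite{DL}. They describe Bernoulli convolutions \cite{Garsia},
refinable functions with noninteger dilations \cite{DFW}, and multiresolution analyses on
quasicrystals \cite{Lawton}. Such a rule still has a finite description, and its iterates still
have at most exponentially many pieces. We therefore ask whether self-similarity alone makes a
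function easy for a deep network, and, if it does not, what else is needed.

The answer is arithmetic. A real algebraic integer \(\beta>1\) is a \emph{Pisot number} if its
other conjugates lie in the open unit disc. Examples are the integers \(\ge2\) and the golden
ratio. It is a \emph{Salem number} if its other conjugates lie in the closed unit disc and at
least one lies on the circle.

\subsection{Main results}

Let \(\Gamma\subset\R\) be an additive group containing the coordinates of the shifts. After
rescaling the variable we may assume \(1\in\Gamma\). A network has \emph{cost} at most \(T\) if its
width and depth are at most \(T\) and its weights and biases are at most \(2^T\) in absolute value.
The exponentially large weights used in \cite{BG} are thus permitted.

\begin{theorem}[Informal statement of the main result]\label{thm:intro}
Let \(\beta>1\) be algebraic, and let \(\Gamma\ni1\) be a group of real algebraic numbers. Consider
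affine refinement with dilation \(\beta\), shifts in \(\Gamma^d\), matrix masks, and compactly
supported CPwL data.
\begin{enumerate}
\item If \(\beta\) is a Pisot number and \(\Gamma\subset\Q(\beta)\), then the \(n\)-th iterate always
has an exact ReLU realization of fixed width and depth \(O(n)\).
\item If \(\beta\) is a Salem number and \(\Gamma\subset\Q(\beta)\), then it always has an exact
realization of polynomial width and depth \(O(n)\).
\item In all other cases there are a stationary homogeneous operator on \(\R^2\) and a seed whose
iterates cannot be approximated within \(1/3\) at polynomial cost, unless \(\NP\subset\Ppoly\).
\end{enumerate}
\end{theorem}

The precise statement is Theorem~\ref{thm:main}. Case (iii) includes the dilations \(3/2\) and
\(\sqrt2\) with integer shifts, and the dilation \(2\) with shifts in \(\Z+\sqrt2\,\Z\). It also holds
on the line if the masks may depend on the stage. The complexity assumption enters only in the
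last step, since the encoding of an \(\NP\)-complete language is unconditional. For limit
functions, it follows that a Lipschitz solution of a contractive affine refinement equation need
not be approximable at any rate \(\exp(-T^c)\).

The positive statements extend to expanding matrices under a spectral condition that every
lattice satisfies. Their proof keeps the backward Horner evaluation of \cite{BG}. There is no
longer a residual torus, so we use \(2d+1\) offset frames in general position and take the median of
their outputs. Medians of shifted networks appear in \cite{LSYZ}. Shifted roundings are also used
in recent exact simulations of Boolean circuits for CPwL functions with integer slopes; see
\cite{KKT} and the concurrent work discussed there. The finiteness that gives fixed width in the
Pisot case is classical \cite{Garsia,Frougny,NW}.

The main work is in (iii). The classical finiteness is known to fail for non-Pisot bases
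\cite{Feng}, but this only rules out one method, as the Salem case shows. We prove that the
overlaps can be made to compute. A matrix mask is a finite automaton that emits digits in base
\(\beta\). We find digit patterns which, when emitted in one period, are invisible at all of a family
of checkpoints except one, many periods later. The patterns can be superposed, and so they form a
memory. Very little is known about individual expansions in bases such as \(3/2\). The construction
needs only Liouville's inequality, Minkowski's theorem, and the pigeonhole principle.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} sets up the notation and states the imported results.
Section~\ref{sec:upper} proves the realization theorem. Section~\ref{sec:words} collects three
lemmas on digit expansions, and Section~\ref{sec:delay} builds the delay line from them.
Section~\ref{sec:hard} constructs the hard operators and proves the classification.
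Section~\ref{sec:limits} treats limit functions and fractal sets, and the last section lists the
cases left open.

\section{Preliminaries and notation}\label{sec:prelim}

Throughout, \(C\) and the constants implied by \(O(\cdot)\) depend only on the fixed data.

\subsection{Network classes and Boolean circuits}

As in \cite{DDD}, \(\Ups_{W,L}(\ReLU;d,p)\) denotes the maps \(\R^d\to\R^p\) realized by ReLU networks
of width at most \(W\) and depth at most \(L\). The class \(\Ppoly\) consists of the languages decided
by Boolean circuits of polynomial size. The inclusion \(\NP\subset\Ppoly\) would collapse the
polynomial hierarchy \cite{AB}.

\begin{remark}\label{rem:basic}
The following facts are standard.
\begin{enumerate}
\item A CPwL map with finitely many pieces has an exact ReLU realization \cite{ABMM}. Depths add
under composition, and widths add when networks run in parallel.
\item The gate
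\(\Pi_a(\chi,Y):=\ReLU(Y-a(1-\chi)\mathbf1)-\ReLU(-Y-a(1-\chi)\mathbf1)\)
equals \(\chi Y\) whenever \(\chi\in\{0,1\}\) and \(\|Y\|_\infty\le a\) \cite{DDD,BG}.
\item Let \(e\mapsto x_e\) be an affine map from \(\{0,1\}^{m_0}\) to \(\R^d\) with bounded coefficients.
The output at \(x_e\) of a network of cost \(T\) can be computed to accuracy \(2^{-t}\) by a Boolean
circuit in \(e\) of size \((T+m_0+t)^{O(1)}\). Indeed, each layer amplifies values and errors by at
most \(2^{O(T)}\). One may therefore hardwire all coefficients, and calculate, with
\(O(T^2+m_0+t)\) bits. See \cite{VRPS} for lower bounds that use this kind of simulation.
\end{enumerate}
\end{remark}

\subsection{Refinement schemes and their path expansion}

Let \(M\) be a real \(d\times d\) matrix whose eigenvalues have modulus greater than one, and let
\(J\subset\R^d\) be finite. A \emph{refinement scheme} is a recursion
\begin{equation}\label{eq:scheme}
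\gamma_{r+1}(x)=\sum_{j\in J}A_{r,j}\gamma_r(Mx-j)+B_r(x),\qquad r\ge0.
\end{equation}
Here \(\gamma_0:\R^d\to\R^p\) is compactly supported and CPwL, the matrices \(A_{r,j}\) are uniformly
bounded, and \((B_r)\) is a bounded sequence in a finite-dimensional space of compactly supported
CPwL maps. We put \(A_{r,j}=0\) for \(j\notin J\). The scheme is \emph{stationary} if its data do not
depend on \(r\), and \emph{homogeneous} if all \(B_r\) vanish. Since \(M^{-1}\) contracts a suitable
norm, the supports of all \(\gamma_r\) lie in the interior of one closed cube \(\Omega\).

Suppose that the scheme is homogeneous, that \(M=\beta I\), and that the masks have entries in
\(\{0,1\}\). We read \((A_{r,j})_{ss'}=1\) as an edge from \(s\) to \(s'\) with label \(j\) at stage \(r\).
Induction gives
\begin{equation}\label{eq:paths}
\gamma_n(y/\beta)_{s_0}
=\sum\gamma_0\Bigl(\beta^{n-1}\Bigl(y-\sum_{k=0}^{n-1}\beta^{-k}j_k\Bigr)\Bigr)_{s_n}.
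\end{equation}
The outer sum is over paths \(s_0\to\dots\to s_n\) whose \(k\)-th edge, with label \(j_k\), belongs to
stage \(n-1-k\). We call \(\sum_k\beta^{-k}j_k\) the \emph{value} of the path.

\subsection{Algebraic numbers and the imported theorems}

For an algebraic number \(\beta>1\), let \(f=aX^\nu+\cdots\in\Z[X]\), \(a>0\), be its primitive minimal
polynomial. The letter \(\alpha\) always ranges over the complex roots of \(f\). The Mahler measure is
\[
\mu:=a\prod_\alpha\max\{1,|\alpha|\}.
\]
Thus \(\mu\ge\beta\), with equality exactly when \(\beta\) is a Pisot or Salem number. We use the
following classical results; see \cite[Ch.~1]{BoG}, \cite[Ch.~VIII]{Cassels} and \cite[Ch.~2]{AB}.

\begin{enumerate}
\item \emph{Product formula.} Let \(v\) run over the places of \(\Q(\beta)\), with local degrees \(n_v\)
and with \(|\cdot|_v\) extending a standard absolute value of \(\Q\). Then
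\(\prod_v|z|_v^{n_v}=1\) for \(z\ne0\), and \(\prod_v\max\{1,|\beta|_v\}^{n_v}=\mu\).
\item \emph{Liouville's inequality.} For algebraic \(\theta\) there is \(C=C(\beta,\theta)\) with the
following property. If \(F\in\Z[X,Y]\) has degree at most \(t\) and coefficient \(\ell^1\)-norm at most
\(\kappa\), then either \(F(\theta,1/\beta)=0\) or \(|F(\theta,1/\beta)|\ge\kappa^{-C}e^{-Ct}\).
\item \emph{Minkowski's second theorem.} The successive minima of a symmetric convex body
\(\mathcal B\subset\R^\nu\) with respect to a lattice \(\Lambda\) satisfy
\(\lambda_1\cdots\lambda_\nu\operatorname{vol}\mathcal B\le2^\nu\operatorname{covol}\Lambda\).
\item \emph{Cook--Levin theorem.} If \(\Ll\in\NP\), then for each \(m_0\) there is a formula in
conjunctive normal form, of size polynomial in \(m_0\), such that \(e\in\{0,1\}^{m_0}\) lies in \(\Ll\)
exactly when \(e\) extends to a satisfying assignment.
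\end{enumerate}

\section{Exact realization without a lattice}\label{sec:upper}

We first realize an arbitrary scheme in depth \(O(n)\), with a width given by a geometric count. We
then estimate this count under a spectral condition.

\subsection{Offset frames and the Horner recursion}

For an offset \(s\in[0,1)^d\) and a point \(x\in\Omega\), define digits and residuals by
\begin{equation}\label{eq:digits}
q_0:=\lfloor x-s\rfloor,\quad x_0:=x-q_0,\qquad
q_{k+1}:=\lfloor Mx_k-s\rfloor,\quad x_{k+1}:=Mx_k-q_{k+1},
\end{equation}
with floors taken componentwise. Then \(x_k\in[0,2]^d\), and all digits lie in a finite set
\(Q\subset\Z^d\) independent of \(s\) and \(x\). Define the \emph{neighbor sets} and their maximal size by
\[
\Delta_0:=Q,\qquad
\Delta_{k+1}:=(M\Delta_k+Q-J)\cap(\Omega-[0,2]^d),\qquad
\omega_n:=\max_{k\le n}|\Delta_k|.
\]
For a fixed \(n\), set \(U_k:=(\gamma_{n-k}(x_k+\delta))_{\delta\in\Delta_k}\). The block of \(U_0\) indexed
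by \(q_0\) is \(\gamma_n(x)\).

\begin{lemma}[Horner recursion]\label{lem:horner}
For \(0\le k<n\), one has \(U_k=b_k(x_k)+\mathsf T_{k,q_{k+1}}U_{k+1}\), where
\[
b_k(z):=(B_{n-1-k}(z+\delta))_{\delta\in\Delta_k},\qquad
(\mathsf T_{k,q})_{\delta\delta'}:=A_{n-1-k,\,M\delta+q-\delta'}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:scheme} at \(x_k+\delta\). We have \(M(x_k+\delta)-j=x_{k+1}+\delta'\) with
\(\delta'=M\delta+q_{k+1}-j\). If \(\delta'\notin\Delta_{k+1}\), this point is outside \(\Omega\) and the
term vanishes.
\end{proof}

Call \(x\) \emph{\(\eta\)-safe} for \(s\) if, in the computation of \(q_0,\dots,q_n\), every scalar argument
of a floor has distance at least \(\eta\) from \(\Z\).

\begin{lemma}[Frames in general position]\label{lem:frames}
For each \(n\ge1\) there are \(\eta\ge C^{-n}\) and \(2d+1\) offsets such that every \(x\in\Omega\) is
\(\eta\)-safe for at least \(d+1\) of them.
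\end{lemma}

\begin{proof}
The vector rounded at step \(k\) is \(M^kx-s-\sum_{i<k}M^{k-i}q_i\), and it lies in a fixed bounded
set. Hence there is a list of at most \(C^n\) triples \((v,i,c)\in\R^d\times\{1,\dots,d\}\times\R\),
independent of \(s\), such that every unsafe point satisfies \(|v\cdot x-s_i-c|<\eta\) for some triple
on the list.

Choose the offsets independently and uniformly. Suppose that one point is unsafe for \(d+1\) of
them, say \(s^0,\dots,s^d\), with triples \((v_t,i_t,c_t)\). Fix a dependence \(\sum_t\lambda_tv_t=0\) with
\(\max_t|\lambda_t|=1\), depending only on the triples. Then
\[
\Bigl|\sum_{t=0}^d\lambda_t(s^t_{i_t}+c_t)\Bigr|<(d+1)\eta .
\]
For given triples this event has probability at most \(2(d+1)\eta\). There are at most
\(2^{2d+1}C^{n(d+1)}\) choices of offsets and triples. For a suitable exponentially small \(\eta\), the
total probability is therefore less than one.
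\end{proof}

\subsection{The network and its width}

\begin{proposition}[Realization by neighbor sets]\label{prop:general}
Every refinement scheme satisfies \(\gamma_n\in\Ups_{C\omega_n,Cn}(\ReLU;d,p)\) for \(n\ge1\), with
weights and biases bounded by \(C^n\).
\end{proposition}

\begin{proof}
Clamping the coordinates of \(x\) to \(\Omega\) does not change \(\gamma_n(x)\), so let \(x\in\Omega\). For
each offset in Lemma~\ref{lem:frames} we build a network that is exact at its safe points.

In the forward pass, replace the floor in \eqref{eq:digits} by a CPwL staircase that agrees with
it at distance \(\ge\eta\) from \(\Z\) on the relevant bounded interval. This map has fixed size and
weights \(O(1/\eta)\). Fix a bijection \(\iota:Q\to\{0,\dots,|Q|-1\}\), extended to a CPwL function,
and store the digits in one real number, as in \cite{SS}:
\[
y_{-1}:=0,\qquad y_k:=\frac{y_{k-1}+2\iota(q_k)}{2|Q|}\in[0,1].
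\]
Different values of \(q_k\) place \(y_k\) in disjoint closed intervals. Fixed CPwL functions of \(y_k\)
therefore return \(y_{k-1}\) and the indicators \(\chi_q(y_k)\) of the events \(q_k=q\).

In the backward pass, compute \(U_n\) from \(x_n\) with \(|\Delta_n|\) copies of a network for
\(\gamma_0\). For \(k=n-1,\dots,0\), recover \(y_k\) and \(x_k=M^{-1}(x_{k+1}+q_{k+1})\), and use
\[
U_k=b_k(x_k)+\sum_{q\in Q}\Pi_{a_n}\bigl(\chi_q(y_{k+1}),\mathsf T_{k,q}U_{k+1}\bigr).
\]
The matrices \(\mathsf T_{k,q}\) have bounded absolute row sums and \(\|\gamma_r\|_\infty\le C^{r+1}\).
Some \(a_n\le C^n\) thus makes every gate exact, and the identity follows from
Lemma~\ref{lem:horner}. One more gated sum selects the block of \(U_0\) indexed by \(q_0\). Each step
has bounded depth and width \(O(\omega_n)\).

At every \(x\), at least \(d+1\) of the \(2d+1\) networks return \(\gamma_n(x)\). Their componentwise
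median, which is a fixed CPwL map of the outputs, equals \(\gamma_n(x)\).
\end{proof}

Suppose now that \(J\) lies in a finitely generated group \(\Lambda\subset\R^d\) which spans \(\R^d\) and
satisfies \(M\Lambda\subset\Lambda\). The group may be dense. The matrix \(M\) induces a linear map
\(\widetilde M\) of \(\Lambda\otimes_\Z\R\), which preserves the kernel \(E\) of the natural map
\(\Lambda\otimes_\Z\R\to\R^d\). Let \(\varrho\) be the spectral radius of \(\widetilde M|_E\), with
\(\varrho=0\) if \(E=\{0\}\).

\begin{theorem}[Realization theorem]\label{thm:upper}
If \(\varrho<1\), then \(\gamma_n\) has an exact ReLU realization of fixed width and depth \(O(n)\). If
\(\varrho=1\), it has one of width \(n^{O(1)}\) and depth \(O(n)\). In both cases the weights and biases
grow at most exponentially.
\end{theorem}

\begin{proof}
After a linear change of variables we have \(\Z^d\subset\Lambda\), and so \(\Delta_k\subset\Lambda\). The
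spectra of \(\widetilde M|_E\) and \(M\) are disjoint. Hence \(E\) has an invariant complement \(E'\), which
maps isomorphically onto \(\R^d\).

Each \(\delta\in\Delta_k\) is bounded in \(\R^d\), so its \(E'\)-component is bounded. It also has the form
\(\sum_{i\le k}M^iv_i\) with \(v_i\in Q\cup(Q-J)\). Its \(E\)-component is therefore at most
\(C\sum_{i\le k}\|(\widetilde M|_E)^i\|\). This sum is bounded if \(\varrho<1\) and polynomial in \(k\) if
\(\varrho=1\). Since \(\Lambda\) is a lattice in \(\Lambda\otimes_\Z\R\), the same holds for \(|\Delta_k|\).
Now apply Proposition~\ref{prop:general}.
\end{proof}

The case \(E=\{0\}\) recovers the width and depth orders of \cite{atlas} for the schemes
\eqref{eq:scheme}, though not the uniform weight bounds proved there.

\section{Digit words in an algebraic base}\label{sec:words}

Fix an algebraic number \(\beta>1\). A \emph{word} is a finitely supported integer sequence
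\(w=(w_k)_{k\in\Z}\). We write
\[
w(X):=\sum_kw_kX^{-k},\qquad \val w:=w(\beta),
\]
and call \(\val w\) its \emph{value} and \(\|w\|_1\) its \emph{norm}. Two words are \emph{equivalent} if
they have the same value. This section shows that the values of bounded words of length \(\ell\) are
separated at the scale \(\mu^{-\ell}\), up to a polynomial factor, and are dense at that scale.

Part (i) of the first lemma is Garsia's separation argument \cite{Garsia}. Part (ii) is a form of
Lenstra's gap principle \cite{Lenstra}.

\begin{lemma}[Separation and splitting]\label{lem:sep}
\leavevmode
\begin{enumerate}
\item If \(w\) is supported in \([0,\ell]\) and \(\val w\ne0\), then
\(|\val w|\ge\|w\|_1^{1-\nu}\mu^{-\ell}\).
\item Let \(w'\) be supported in \((-\infty,k]\) and \(w''\) in \([k+G,\infty)\), both of norm at most
\(\kappa\), where \(\mu^G>\kappa^\nu\). If \(\val{w'}+\val{w''}=0\), then both values are zero.
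\end{enumerate}
\end{lemma}

\begin{proof}
Let \(g\in\Z[X]\) have degree at most \(\ell\), with \(g(\beta)\ne0\). Its resultant with \(f\) is a nonzero
integer, so
\begin{equation}\label{eq:resultant}
a^\ell\prod_\alpha|g(\alpha)|\ge1.
\end{equation}
For (i), take \(g=X^\ell w(X)\) and use \(|g(\alpha)|\le\|w\|_1\max\{1,|\alpha|\}^\ell\) for
\(\alpha\ne\beta\).

For (ii), shift so that \(k=0\), and put \(z=\val{w'}=-\val{w''}\). Let \(\kappa_v=\kappa\) at archimedean
places and \(\kappa_v=1\) at the others. If \(|\beta|_v\le1\), the first expression gives
\(|z|_v\le\kappa_v\). If \(|\beta|_v>1\), the second gives \(|z|_v\le\kappa_v|\beta|_v^{-G}\). Hence
\(\prod_v|z|_v^{n_v}\le\kappa^\nu\mu^{-G}<1\), and \(z=0\).
\end{proof}

\begin{lemma}[Digit reduction]\label{lem:reduce}
There is an integer \(C_0\ge\beta\), depending only on \(\beta\), with the following property. Let \(w\) be
supported in \([s,t]\), where \(t-s\ge\nu\). Let \(Y\ge1\), and suppose that
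\[
|w(\alpha)|\le Y\max\{|\alpha|^{-s},|\alpha|^{-t}\}\qquad\text{for every }\alpha.
\]
Then \(w\) is equivalent to a word \(w'\) supported in \([s,t]\) with \(\|w'\|_\infty\le C_0Y\).
\end{lemma}

\begin{proof}
Let \(\lambda_\alpha\) be the Lagrange polynomials of degree less than \(\nu\) for the nodes \(1/\alpha\).
Put \(k_\alpha=s\) if \(|\alpha|\ge1\) and \(k_\alpha=t-\nu+1\) otherwise, and set
\[
v(X):=\sum_\alpha w(\alpha)\,\alpha^{k_\alpha}X^{-k_\alpha}\lambda_\alpha(1/X).
\]
This is a combination of \(X^{-s},\dots,X^{-t}\) with real coefficients of size \(O(Y)\), and
\(v(\alpha)=w(\alpha)\) for all \(\alpha\). Therefore \(X^t(w-v)=fq\) for a real polynomial \(q\) of degree at
most \(t-s-\nu\). Round its coefficients to obtain \(q'\in\Z[X]\). The word
\[
w':=w-X^{-t}fq'=v+X^{-t}f\,(q-q')
\]
has the required properties.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
There is \(C_1=C_1(\beta)\) such that, for every \(\ell\ge\nu\) and \(y\in[0,1]\), some word \(w\) supported in
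\([0,\ell]\) satisfies \(\|w\|_\infty\le C_1\) and \(|\val w-y|\le C_1\mu^{-\ell}\).
\end{lemma}

\begin{proof}
Work in the \(\nu\)-dimensional real space of tuples \((z_\alpha)\) with
\(z_{\bar\alpha}=\overline{z_\alpha}\). The tuples \((g(\alpha))_\alpha\), for \(g\in\Z[X]\) of degree at most
\(\ell\), form a lattice \(\Lambda_\ell\). By Gauss's lemma, an integer multiple \(k\beta^{\ell+1}\) lies in
\(\Z+\dots+\Z\beta^\ell\) exactly when \(a\mid k\). Thus \([\Lambda_{\ell+1}:\Lambda_\ell]=a\), and the covolume
of \(\Lambda_\ell\) is a constant times \(a^{-\ell}\).

Let \(\mathcal B\) be the body defined by
\[
|z_\beta|\le(\beta/\mu)^\ell,\qquad |z_\alpha|\le\max\{1,|\alpha|\}^\ell\quad(\alpha\ne\beta).
\]
The product of these radii is \(a^{-\ell}\), so its volume is also a constant times \(a^{-\ell}\). By
\eqref{eq:resultant}, its interior contains no nonzero lattice point. All successive minima are
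thus at least \(1\), and Minkowski's theorem bounds the last one by a constant. Consequently
\(\Lambda_\ell+C\mathcal B\) is the whole space, with \(C\) independent of \(\ell\).

Approximate the tuple with \(z_\beta=\beta^\ell y\) and all other entries zero, and let \(g\) be the
resulting polynomial. The word \(w=X^{-\ell}g\) satisfies \(|\val w-y|\le C\mu^{-\ell}\) and
\(|w(\alpha)|\le(C+1)\max\{1,|\alpha|^{-\ell}\}\) for all \(\alpha\). Lemma~\ref{lem:reduce} finishes the
proof.
\end{proof}

\section{The arithmetic delay line}\label{sec:delay}

In this section \(\beta>1\) and \(\theta\) are real algebraic numbers such that
\begin{equation}\label{eq:H}
\text{either}\quad \mu>\beta\ \text{ and }\ \theta=1,\qquad\text{or}\quad\theta\notin\Q(\beta).
\end{equation}
We divide the digit positions into periods of length \(P\). Each period starts with a block of
length \(\ell\) in which bounded integer digits may be chosen freely. The blocks are spaced so that
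they can almost, but not quite, represent every real number. We look for small perturbations that
the blocks can cancel, and then control where the cancelling digits must appear.

\subsection{Parameters and signals}

Fix an integer \(L\ge1\), and let \(m\) be sufficiently large in terms of \(\beta,\theta,L\). Put
\(K:=2^m\) and \(G:=c_0m\). Here \(c_0\) is a constant multiple of \(L\), chosen so large that
\begin{equation}\label{eq:G}
\mu^G>(2K)^\nu,\qquad \max\{|\alpha|,|\alpha|^{-1}\}^G\ge K\quad\text{whenever }|\alpha|\ne1.
\end{equation}
Set \(N:=m^3\), \(R:=m^{11}\), and \(\ell:=m^{32}G\). Let \(P\) be the least multiple of \(G\) with
\begin{equation}\label{eq:P}
\beta^P\ge3K^\nu\mu^\ell .
\end{equation}
Then \(\ell<P=O(\ell)\) and \(\beta^P\mu^{-\ell}=2^{O(m)}\). The exponents are not optimized. We use
without further comment that any quantity bounded by a fixed polynomial in \(m\) is less than \(K/4\).

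The \emph{sender positions} are \(P-iG\) for \(1\le i\le m^{31}\). They lie in \((0,P)\). If \(\mu>\beta\),
they even lie in \((\ell,P)\), because \(P\ge\ell\log\mu/\log\beta\).

A \emph{site} is a multiple \(\xi\) of \(G\) in \([0,\ell]\). A word \(h\) is \emph{\(\lambda\)-cut at \(\xi\)} if it
vanishes on \([\xi-2G,\xi+2G]\) and
\[
\Bigl|\sum_{k<\xi}h_k\alpha^{-k}\Bigr|\le\lambda/K\qquad\text{whenever }|\alpha|=1.
\]
It is \emph{\(\kappa\)-rigid at \(\xi\)} if no equivalent word of norm at most \(\kappa\) vanishes on
\([\xi-G,\xi+G)\).

\begin{definition}[Signal]
A \emph{signal of weight \(\lambda\)} is a tuple of words \(\sigma=(u;h_0,\dots,h_{N-1})\) with the
following properties. The word \(u\) has digits in \(\{0,\pm1\}\) and is supported on the sender
positions. Each \(h_b\) is supported in \([0,\ell]\), satisfies \(\|h_b\|_\infty\le2C_1\lambda\), and is
\(\lambda\)-cut at \(0\) and at \(\ell\). Finally,
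\begin{equation}\label{eq:signal}
E_t:=\theta\val u+\sum_{b<t}\beta^{-bP}\val{h_b}
\quad\text{satisfies}\quad
|E_t|\le\frac\lambda K\beta^{-tP},\qquad1\le t\le N.
\end{equation}
The signal is \emph{cut at \(\xi\)} if every \(h_b\) is \(\lambda\)-cut at \(\xi\).
\end{definition}

A nonzero signal cannot stay hidden for long. The next lemma is the only place where
\eqref{eq:H} is used.

\begin{lemma}[Echo]\label{lem:echo}
There is an integer \(c_1>2\), independent of \(m\), with the following property. For every signal of
weight \(1\) with \(u\ne0\), some \(h_b\) with \(2m\le b<c_1m\) is \(K\)-rigid at some site.
\end{lemma}

\begin{proof}
We first show that \(E_{2m}\ne0\). Suppose otherwise. In the first case of \eqref{eq:H}, the word
\(u+\sum_{b<2m}X^{-bP}h_b\) has value zero. In the second case \(\theta\val u\in\Q(\beta)\), so \(u\) has
value zero. In either word, a nonzero digit \(u_k\) is at distance at least \(G\) from all other
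nonzero digits. Lemma~\ref{lem:sep}(ii), applied on both sides of \(k\), gives \(u_k\beta^{-k}=0\), a
contradiction.

Liouville's inequality now gives \(|E_{2m}|\ge e^{-CmP}\). Choose \(c_1>2\) with \(c_1\log\beta>C\). Then
\(|E_{c_1m}|<|E_{2m}|\) by \eqref{eq:signal}, so \(\val{h_b}\ne0\) for some \(b\) with \(2m\le b<c_1m\).

Suppose that this \(h_b\) is \(K\)-rigid at no site. For each site \(\xi\), choose an equivalent word
\(g_\xi\) of norm at most \(K\) that vanishes on \([\xi-G,\xi+G)\), taking \(g_0=g_\ell=h_b\). Let \(g_\xi^-\) and
\(g_\xi^+\) be its parts before and after this interval. For \(\xi<\ell\), the word \(g^-_{\xi+G}-g^-_\xi\) is
supported in \((-\infty,\xi)\), the word \(g^+_{\xi+G}-g^+_\xi\) is supported in \([\xi+G,\infty)\), and their
values add to zero. By Lemma~\ref{lem:sep}(ii) and \eqref{eq:G}, the value \(\val{g_\xi^-}\) does not
depend on \(\xi\). But it is \(0\) at \(\xi=0\) and \(\val{h_b}\) at \(\xi=\ell\).
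\end{proof}

\subsection{Signals that do not interfere}

The \emph{record} of words \(h_0,\dots,h_{N-1}\) at a site \(\xi\) consists of two kinds of data. The
first is their digits on \([\xi-2G,\xi+2G]\). The second is, for each \(b\) and each \(\alpha\) of modulus
one, the cell containing \(\sum_{k<\xi}(h_b)_k\alpha^{-k}\) in a square grid of side \(1/(2K)\). If two
tuples have the same record at \(\xi\), then all words in their difference are \(1\)-cut at \(\xi\).

For words supported in \([0,\ell]\) with digits \(O(\lambda)\), where \(1\le\lambda\le R\), the number of
possible records at one site is at most
\begin{equation}\label{eq:records}
2^{O(Nm\log2\lambda)}=2^{O(m^4\log2\lambda)}.
\end{equation}

\begin{lemma}[Triangular family]\label{lem:triangular}
There are \(D\in[2m,c_1m)\), sites \(\zeta_1,\dots,\zeta_R\), and signals
\(\sigma_j=(u_j;h_{j,0},\dots,h_{j,N-1})\), \(1\le j\le R\), of weight \(1\), with the following properties.
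The words \(u_j\) have disjoint supports, \(h_{j,D}\) is \(K\)-rigid at \(\zeta_j\), and \(\sigma_{j'}\) is cut at
\(\zeta_j\) whenever \(j'>j\).
\end{lemma}

\begin{proof}
Divide the sender positions into \(m^{13}\) groups of size \(m^{18}\). We construct one signal and one
site for each group in turn. Suppose that \(\zeta_1,\dots,\zeta_{j-1}\) have been chosen.

For each \(\{0,1\}\)-word \(u\) supported in the \(j\)-th group, put \(\rho_0:=-\theta\val u\). Given
\(\rho_b\), let \(h_b\) be a word supplied by Lemma~\ref{lem:cover} for \(\rho_b-\lfloor\rho_b\rfloor\), and set
\[
\rho_{b+1}:=\beta^P\bigl(\rho_b-\lfloor\rho_b\rfloor-\val{h_b}\bigr).
\]
Then \(|\rho_b|\le2^{O(m)}\) for all \(b\), and
\begin{equation}\label{eq:greedy}
\theta\val u+\sum_{b<t}\beta^{-bP}\bigl(\lfloor\rho_b\rfloor+\val{h_b}\bigr)=-\beta^{-tP}\rho_t .
\end{equation}

Attach to \(u\) the integers \(\lfloor K\rho_b\rfloor\), \(0\le b\le N\), and the records of \((h_b)\) at
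\(0,\ell,\zeta_1,\dots,\zeta_{j-1}\). By \eqref{eq:records}, these data take \(2^{O(m^{17})}\) values. There
are \(2^{m^{18}}\) words \(u\), so two distinct ones have the same data. Their integers
\(\lfloor\rho_b\rfloor\) agree, and their residuals \(\rho_t\) differ by less than \(1/K\). Subtracting the two
identities \eqref{eq:greedy}, we obtain a signal \(\sigma_j\) of weight \(1\), with \(u_j\ne0\), that is cut
at all earlier sites.

By Lemma~\ref{lem:echo}, some \(h_{j,D_j}\) with \(D_j\in[2m,c_1m)\) is \(K\)-rigid at a site, which we call
\(\zeta_j\). When all groups have been used, at least \(m^{13}/(c_1m)\ge R\) indices share one value
\(D_j=D\). Keep \(R\) of them in their original order.
\end{proof}

\begin{lemma}[Diagonal family]\label{lem:diagonal}
There are sites \(\xi_i\) and signals \(\sigma^i=(u^i;h^i_0,\dots,h^i_{N-1})\) of weight \(R\), for
\(0\le i<N\), such that \(h^i_D\) is \((K/2)\)-rigid at \(\xi_i\) and \(\sigma^i\) is cut at \(\xi_{i'}\) for every
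\(i'\ne i\).
\end{lemma}

\begin{proof}
Let \(\Xi\) be a set of at most \(N\) sites. Call \(j\in\{1,\dots,R\}\) \emph{good for \(\Xi\)} if some signal
of weight \(R\) is cut at every site of \(\Xi\) and has its \(D\)-th word \((K/2)\)-rigid at \(\zeta_j\). We
claim that only \(O(m^7\log m)\) indices are bad.

Consider all subset sums of the signals \(\sigma_j\) with bad indices. By \eqref{eq:records}, their
records on \(\Xi\) take \(2^{O(m^7\log m)}\) values. It suffices to show that different subsets have
different records. Otherwise, a nontrivial combination \(\sum_j\epsilon_j\sigma_j\) over bad indices, with
\(\epsilon_j\in\{0,\pm1\}\), is cut on \(\Xi\). It is a signal of weight \(R\), because the \(u_j\) have disjoint
supports. Let \(j\) be the least index that occurs. Since \(j\) is bad, the \(D\)-th word of the combination
is equivalent to a word \(g\) of norm at most \(K/2\) that vanishes on \([\zeta_j-G,\zeta_j+G)\). Then
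\(\epsilon_jh_{j,D}\) is equivalent to
\[
g-\sum_{j'>j}\epsilon_{j'}h_{j',D}.
\]
This word has norm at most \(K\) and vanishes on the same interval, contrary to
Lemma~\ref{lem:triangular}. The claim follows.

Choose \(j_0,\dots,j_{N-1}\) independently and uniformly in \(\{1,\dots,R\}\), and put
\(\xi_i:=\zeta_{j_i}\). Conditionally on the other choices, \(j_i\) is bad for \(\{\xi_{i'}:i'\ne i\}\) with
probability \(O(m^{-4}\log m)\). Since \(N=m^3\), with positive probability none of these events occurs.
\end{proof}

\subsection{Transmission of bits}

Fix the family of Lemma~\ref{lem:diagonal}. A word \(w\) is \emph{admissible} if
\(\|w\|_\infty\le C_0\) and \(w\) is supported in \(\bigcup_{0\le b<N}[bP,bP+\ell)\). For \(0\le i<N-D\) and
\(\varepsilon\in\{0,1\}^{N-D}\), define the \emph{checkpoint} and the \emph{emitted value} by
\[
I_i:=(i+D)P+[\xi_i-G,\xi_i+G),\qquad
\Theta(\varepsilon):=\theta\sum_i\varepsilon_i\beta^{-iP}\val{u^i}.
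\]
Rigidity excludes \(\xi_i\in\{0,\ell\}\), so \(I_i\) lies within the block of period \(i+D\). The bit
\(\varepsilon_i\) is emitted in period \(i\), and the next result says that it can be read at \(I_i\).

\begin{proposition}[Delay line]\label{prop:delay}
For every \(\varepsilon\in\{0,1\}^{N-D}\), the following statements hold.
\begin{enumerate}
\item Some admissible word \(w\) satisfies \(|\Theta(\varepsilon)+\val w|\le\beta^{-NP}\) and vanishes on every
\(I_i\) with \(\varepsilon_i=0\).
\item If \(w\) is admissible, \(|\Theta(\varepsilon)+\val w|\le K\beta^{-NP}\), and \(w\) vanishes on \(I_i\), then
\(\varepsilon_i=0\).
\end{enumerate}
\end{proposition}

\begin{proof}
Extend \(\varepsilon\) by zeros, and put \(H_b:=\sum_{i\le b}\varepsilon_ih^i_{b-i}\). Apply \eqref{eq:signal} to
\(\sigma^i\) with \(t=N-i\), multiply by \(\varepsilon_i\beta^{-iP}\), and sum. This gives
\begin{equation}\label{eq:super}
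\Bigl|\Theta(\varepsilon)+\sum_{b<N}\beta^{-bP}\val{H_b}\Bigr|\le\frac{NR}K\beta^{-NP}\le\beta^{-NP}.
\end{equation}

For (i), note that \(H_b\) is \(NR\)-cut at \(0\) and \(\ell\). If \(b=i+D\) and \(\varepsilon_i=0\), it is also
\(NR\)-cut at \(\xi_i\). Consider its piece between two consecutive ones \(\xi'<\xi''\) of these two or
three sites. The piece is supported in \((\xi'+2G,\xi''-2G)\) and has norm at most \(K\). At each
\(\alpha\) of modulus one, its absolute value is at most \(2NR/K\le1\). If the piece is nonzero, then
by \eqref{eq:G}, Lemma~\ref{lem:reduce} applies to it with \(Y=1\) on \([\xi'+G,\xi''-G-1]\). Replace
each piece by the resulting word, and shift the \(b\)-th block by \(bP\). The sum is admissible and
vanishes on the required checkpoints, and \eqref{eq:super} gives the estimate.

For (ii), write \(w=\sum_bX^{-bP}w^{(b)}\) with \(w^{(b)}\) supported in \([0,\ell)\), and put
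\(g_b:=w^{(b)}-H_b\). Then \(\sum_b\|g_b\|_1\le K\), and \eqref{eq:super} gives
\[
\Bigl|\sum_{b<N}\beta^{-bP}\val{g_b}\Bigr|<2K\beta^{-NP}.
\]
Suppose that \(b\) is the first index with \(\val{g_b}\ne0\). By Lemma~\ref{lem:sep}(i) and
\eqref{eq:P}, the left-hand side is at least
\[
\beta^{-bP}\bigl(K^{1-\nu}\mu^{-\ell}-K\beta^{-P}\bigr)\ge2K\beta^{-(b+1)P}\ge2K\beta^{-NP},
\]
which is impossible. Hence \(w^{(b)}\) is equivalent to \(H_b\) for every \(b\).

Take \(b=i+D\). If \(\varepsilon_i=1\), then \(h^i_D\) is equivalent to
\[
w^{(b)}-\sum_{i'\le b,\ i'\ne i}\varepsilon_{i'}h^{i'}_{b-i'}.
\]
This word has norm at most \(K/2\) and vanishes on \([\xi_i-G,\xi_i+G)\), contradicting rigidity.
\end{proof}

\section{Hard schemes and the classification theorem}\label{sec:hard}

We now use the delay line to evaluate Boolean formulas with four states and a fixed set of digits.
We then turn these computations into refinement schemes.

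\subsection{Digit programs}

Assume \eqref{eq:H}, and set
\[
\Ss:=\{0,1\}^2,\qquad s_0:=(0,0),\qquad
J_0:=\{w+\theta u:\ w,u\in\Z,\ |w|\le C_0,\ |u|\le1\}.
\]
These sets depend on neither \(m\) nor \(L\). A \emph{layer} is a set of labeled edges
\((s,j,s')\in\Ss\times J_0\times\Ss\), and a \emph{program} of length \(n\) is a sequence of \(n\) layers. A
\emph{run} is a path from \(s_0\) that uses one edge of each layer in turn. Its value is
\(\sum_{k<n}\beta^{-k}j_k\). The program is \emph{\(L\)-regular} if it divides into consecutive groups of
\(L\) layers, within each of which all layers after the first are equal.

\begin{lemma}[Programs for \(\NP\)]\label{lem:program}
Fix \(\Ll\in\NP\), \(L\ge1\), and \(K_0\ge1\). For every \(m_0\ge1\) there are an \(L\)-regular program of
length \(n\), polynomially bounded in \(m_0\), and an affine map \(e\mapsto y_e\in\R\) on \(\{0,1\}^{m_0}\)
with uniformly bounded coefficients, such that:
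\begin{enumerate}
\item if \(e\in\Ll\), some run has value within \(\beta^{-n}\) of \(y_e\);
\item if \(e\notin\Ll\), no run has value within \(K_0\beta^{-n}\) of \(y_e\).
\end{enumerate}
\end{lemma}

\begin{proof}
Pad the Cook--Levin formula to \(m\) variables and \(m\) clauses, with \(m\) large enough for
Section~\ref{sec:delay} and for \(K\ge K_0\). Number the literals \(0,\dots,2m-1\) so that the two
literals of each variable are adjacent. Put \(n:=NP\). Write the index of a period as \(i=rD+t\) with
\(0\le t<D\), and call \(r\) its round. The period is \emph{active}, and belongs to literal \(t\), if
\(r\le m\) and \(t<2m\). Recall that \(D\ge2m\), and note that \(N\ge(m+2)D\).

In the first layer of period \(i\), the program chooses a bit \(\delta_i\) and stores it in the first
state coordinate. We impose the following rules.
\begin{enumerate}[label=(\alph*)]
\item We require \(\delta_i=0\) in inactive periods, and in round \(0\) for literals of input variables.
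\item In round \(0\), exactly one literal of each other variable has \(\delta_i=1\).
\item In round \(r\in\{1,\dots,m\}\), some literal of clause \(r\) has \(\delta_i=0\).
\end{enumerate}
Rule (b) involves two consecutive periods. For (c), the second state coordinate records whether
such a literal has been seen. It is checked and reset at the start of the next round.

At position \(iP+k\), where \(0\le k<P\), the program emits \(w_{iP+k}+\theta\delta_iu^i_k\). It chooses the
digits of the admissible word \(w\) freely, subject to one more rule.
\begin{enumerate}[label=(\alph*),start=4]
\item If period \(i\) is active, \(i\ge D\), and \(\delta_i=0\), then \(w\) vanishes on \(I_{i-D}\).
\end{enumerate}
The checkpoint \(I_{i-D}\) lies in period \(i\), so (d) depends only on the position and the stored bit.
All endpoints of periods, blocks and checkpoints, and all sender positions, are multiples of \(G\).
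Since \(L\mid G\), the program is \(L\)-regular.

Let \(\varepsilon^e\) be the indicator of those periods of round \(0\) that belong to input literals false
under \(e\), and put \(y_e:=-\Theta(\varepsilon^e)\). This is affine in \(e\) with bounded coefficients. For any
run, \(\varepsilon:=\delta+\varepsilon^e\) is a \(\{0,1\}\)-vector supported in \([0,N-D)\). The value of the run minus
\(y_e\) equals \(\Theta(\varepsilon)+\val w\).

Let \(e\in\Ll\), and fix a satisfying extension. Set \(\varepsilon_i=1\) exactly for the active periods of
false literals. Then \(\delta=\varepsilon-\varepsilon^e\) obeys (a)--(c), and the word from
Proposition~\ref{prop:delay}(i) obeys (d). This proves (i).

Conversely, take a run with value within \(K\beta^{-n}\) of \(y_e\). Declare literal \(t\) false if
\(\varepsilon_t=1\). By (a) and (b), this defines an assignment extending \(e\). By (d) and
Proposition~\ref{prop:delay}(ii), \(\varepsilon_i=0\) implies \(\varepsilon_{i-D}=0\) for every active \(i\ge D\). The
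literal provided by (c) is therefore true. Every clause is satisfied, and so \(e\in\Ll\).
\end{proof}

\subsection{From programs to refinement schemes}

We say that a scheme \emph{encodes} \(\Ll\) if it has a component \(s_0\) with the following property.
For every \(m_0\) there are a polynomially bounded index \(n\) and an affine map \(e\mapsto x_e\) on
\(\{0,1\}^{m_0}\), with uniformly bounded coefficients, such that
\[
\gamma_n(x_e)_{s_0}\ge1\quad\text{if }e\in\Ll,\qquad\quad
\gamma_n(x_e)_{s_0}=0\quad\text{if }e\notin\Ll.
\]

\begin{theorem}[Encoding theorem]\label{thm:encode}
Assume \eqref{eq:H}, and let \(\Ll\in\NP\). Then \(\Ll\) is encoded by homogeneous schemes with dilation
\(\beta\) and mask entries in \(\{0,1\}\), of each of the following kinds:
\begin{enumerate}
\item a stationary scheme on \(\R^2\) with shifts in \(J_0\times\Z\), for which moreover
\(\gamma_r(x_e)_{s_0}=0\) whenever \(r\ne n\);
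\item a stage-dependent scheme on \(\R\) with shifts in \(J_0\).
\end{enumerate}
\end{theorem}

\begin{proof}
Both graphs will have a special vertex called \(\stp\). In that component the seed is
\[
\psi(x):=\max\{0,\min\{1,2-\|x\|_\infty\}\},
\]
and in all other components it is zero.

For (i), the second coordinate of the input will carry the program. A \emph{symbol} consists of a
first layer, a repeated layer, and an end flag. Number the symbols \(1,\dots,Z\). Since \(Z\) is
independent of \(L\), we may choose \(L\) with \(\beta^L\ge2Z+1\) and \(\beta^{L-1}\ge4\).

The vertices are \(\stp\), the elements of \(\Ss\), and the triples \((s,z,i)\) with \(s\in\Ss\), \(z\) a symbol,
and \(0<i<L\). For each edge \((s,j,s')\) in the first layer of \(z\), draw an edge \(s\to(s',z,1)\) with
label \((j,z)\). For each edge \((s,j,s')\) in its repeated layer, draw edges \((s,z,i)\to(s',z,i+1)\) with
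label \((j,0)\). Here \((s',z,L)\) means \(\stp\) if \(z\) is flagged, and \(s'\) otherwise. No edge leaves
\(\stp\).

Take the program of Lemma~\ref{lem:program} with \(K_0=2\beta\). Write it as a sequence of symbols
\(z^*_0,\dots,z^*_{n/L-1}\), of which only the last is flagged, and put
\[
x_e:=\beta^{-1}\Bigl(y_e,\ \sum_iz^*_i\beta^{-iL}\Bigr).
\]
A path from \(s_0\) to \(\stp\) has some length \(tL\) and reads symbols \(z_0,\dots,z_{t-1}\), of which only
the last is flagged. If this sequence is not \(z^*\), then neither is a prefix of the other, and they
first differ at an index \(i<\min\{t,n/L\}\). The second coordinate of the argument of \(\psi\) in
\eqref{eq:paths} then has absolute value at least
\begin{equation}\label{eq:decode}
\beta^{tL-1}\beta^{-iL}\Bigl(1-\frac Z{\beta^L-1}\Bigr)\ge\frac{\beta^{L-1}}2\ge2,
\end{equation}
so the path contributes zero. The remaining paths have length \(n\) and are the runs of the program.
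A run of value \(y\) contributes \(\psi(\beta^{n-1}(y_e-y),0)\). By Lemma~\ref{lem:program}, one such term
equals \(1\) if \(e\in\Ll\), and all of them vanish otherwise.

For (ii), put \(\rho:=\max\{2,C_0/(\beta-1)\}\) and \(K_0:=\beta\rho\), and use the vertex set
\(\Ss\cup\{\stp\}\). In each program, redirect the edges of the last layer to \(\stp\). Add to every
layer loops at \(\stp\) with all integer labels \(|j|\le C_0\). Let the stages be the layers of the program
for \(m_0=1\) in reverse order, then those for \(m_0=2\) in reverse order, and so on.

The \(\stp\) component \(g_r\) of \(\gamma_r\) satisfies \(g_{r+1}(x)=\sum_{|j|\le C_0}g_r(\beta x-j)\). By
induction it is nonnegative, at least \(1\) on \([-1,1]\), and supported in \([-\rho,\rho]\). Let \(r\) be the
total length of the programs before the one for \(m_0\), and let \(n\) be the length of that program.
Formula \eqref{eq:paths}, with \(\gamma_r\) as the seed, expresses \(\gamma_{r+n}(y_e/\beta)_{s_0}\) as a sum of
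terms \(g_r(\beta^{n-1}(y_e-y))\), where \(y\) ranges over the values of runs. The index \(r+n\) is
polynomially bounded, and Lemma~\ref{lem:program} gives the claim.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Pisot--Salem dichotomy]\label{thm:main}
Let \(\beta>1\) be algebraic of degree \(\nu\), and let \(\Gamma\ni1\) be an additive group of real
algebraic numbers. Consider the schemes \eqref{eq:scheme}, in all dimensions \(d\), with \(M=\beta I\)
and \(J\subset\Gamma^d\).
\begin{enumerate}
\item If \(\beta\) is a Pisot number and \(\Gamma\subset\Q(\beta)\), then every such scheme satisfies
\[
\gamma_n\in\Ups_{C,Cn}(\ReLU;d,p),\qquad n\ge1.
\]
\item If \(\beta\) is a Salem number and \(\Gamma\subset\Q(\beta)\), then every such scheme satisfies
\[
\gamma_n\in\Ups_{Cn^{d(\nu-2)},\,Cn}(\ReLU;d,p),\qquad n\ge1.
\]
\item In every other case, there is a stationary homogeneous scheme with \(d=2\) for which the
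existence of networks \(\Phi_n\) of cost \(n^{O(1)}\) with \(\|\Phi_n-\gamma_n\|_\infty\le1/3\) implies
\(\NP\subset\Ppoly\). There is also a stage-dependent homogeneous scheme with \(d=1\) and the same
property.
\end{enumerate}
In (i) and (ii), the weights and biases are at most \(C^n\). Hence, if \(\NP\not\subset\Ppoly\), all these
schemes have exact realizations of polynomial cost if and only if \(\beta\) is a Pisot or Salem
number and \(\Gamma\subset\Q(\beta)\).
\end{theorem}

\begin{proof}
In (i) and (ii), the finite set \(J\) lies in \(\Lambda=(q^{-1}\Z[\beta])^d\) for some integer \(q\). This
group is finitely generated and invariant under \(\beta\). The map \(\widetilde M|_E\) is diagonalizable
over \(\mathbb C\), and its eigenvalues are the conjugates \(\alpha\ne\beta\), each with multiplicity \(d\).
Theorem~\ref{thm:upper} gives (i). For a Salem number, \(\nu-2\) conjugates have modulus one. The proof
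of that theorem then confines \(\Delta_k\) to a box with \(d(\nu-2)\) sides of length \(O(k+1)\) and all other
sides bounded. Thus \(\omega_n=O(n^{d(\nu-2)})\), which gives (ii).

In (iii), take \(\theta=1\) if \(\mu>\beta\). Otherwise \(\beta\) is a Pisot or Salem number, and we can take
\(\theta\in\Gamma\setminus\Q(\beta)\). Then \eqref{eq:H} holds and \(J_0\cup\Z\subset\Gamma\). Apply
Theorem~\ref{thm:encode} to an \(\NP\)-complete language \(\Ll\). The number \(\Phi_n(x_e)_{s_0}\) is at least
\(2/3\) for \(e\in\Ll\) and at most \(1/3\) otherwise. Remark~\ref{rem:basic}(iii) gives Boolean circuits of
polynomial size for \(\Ll\).
\end{proof}

If a shift is allowed to be transcendental, a delay line can be written down directly. This gives
a hard scheme that differs from those of \cite{BG} only in having noninteger shifts.

\begin{proposition}[A stationary example on the line]\label{prop:line}
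Let \(M\) be a sufficiently large integer, and put \(n_i:=2^{4^i}\) and \(\theta:=\sum_{i\ge1}M^{-n_i}\).
Every \(\Ll\in\NP\) is encoded by a stationary homogeneous scheme on \(\R\) with dilation \(M\) and shifts in
\(\Z+\theta\Z\).
\end{proposition}

\begin{proof}
Let a symbol now consist of an end flag and a set of moves
\((s,v,u,s')\in\Ss\times\{0,1\}^2\times\Ss\). A move receives the bit \(v\) and sends the bit \(u\). Number the
symbols \(1,\dots,Z\). For each move in a symbol \(z\), draw an edge with label \(2z-v+\theta u\) from \(s\) to
\(s'\), or to \(\stp\) if \(z\) is flagged. The seed is \(\psi(4x)\) in the \(\stp\) component. A path with data
\((z_t,v_t,u_t)\), extended by zeros, has value
\[
\sum_{t\ge0}M^{-t}(2z_t-v_t+v_t^*),\qquad v_t^*:=\sum_{i\ge1}u_{t-n_i}.
\]

For a formula with \(m\) variables and \(m\) clauses, take the least \(i\ge2\) with \(n_i\ge4mn_{i-1}\). Put
\(P:=2n_{i-1}\), \(D:=n_i/P\ge2m\), and \(n:=(m+2)n_i=m^{O(1)}\). Suppose that \(u\) is supported on multiples
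of \(P\) in \([0,n)\). The numbers \(n_1,\dots,n_{i-1}\) are distinct nonzero residues modulo \(P\). The \(n_j\)
with \(j\ge i\) are multiples of \(P\) that differ by at least \(n\). Hence \(v_t^*\le1\) for all \(t\), and
\(v_t^*=u_{t-DP}\) at multiples \(t<n\) of \(P\).

Choose symbols \(z_0^*,\dots,z_{n-1}^*\), only the last flagged, as follows. When \(P\nmid t\), they ignore
\(v_t\), keep the state, and send \(0\). At the multiples of \(P\), they work in rounds of \(D\) steps. Round
\(0\) sends the truth values of the literals under a guessed extension of \(e\). Round
\(r\in\{1,\dots,m\}\) sends each received bit again and checks clause \(r\), as in
Lemma~\ref{lem:program}. Each \(z_t^*\) depends on at most one bit of \(e\), so
\(y_e:=\sum_t2z_t^*M^{-t}\) is affine in \(e\). Put \(x_e:=y_e/M\).

Consider a path from \(s_0\) to \(\stp\) of length \(n'\) and value \(y\). Suppose that \(t<n'\) is the first
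index with \((z_t,v_t)\ne(z_t^*,v_t^*)\). The earlier sends are permitted by \(z^*\), so \(v_t^*\le1\), and the
coefficient of \(M^{-t}\) in \(y-y_e\) is a nonzero integer. The coefficient of \(M^{-t-j}\) has absolute
value at most \(2Z+2+j\). For large \(M\) it follows that \(M^{n'-1}|y-y_e|\ge1/2\), and the path contributes
zero to \eqref{eq:paths}. If there is no such index, then \(n'=n\) and
\(M^{n-1}|y-y_e|\le1/(M-1)\le1/4\), so the path contributes \(1\). A path of this second kind exists exactly
when \(e\in\Ll\).
\end{proof}

\section{Limit functions and geometric consequences}\label{sec:limits}

\subsection{Approximation of the limit function}

Exact realization was introduced in \cite{DDD} in order to approximate limit functions. Let
\(\mathcal E_T(\varphi)\) be the infimum of the uniform error with which networks of cost at most \(T\)
approximate \(\varphi\). We call the equation
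\begin{equation}\label{eq:fixed}
\varphi(x)=\sum_{j\in J}A_j\varphi(\beta x-j)+B(x)
\end{equation}
\emph{contractive} if \(\sum_j\|A_j\|_{\infty\to\infty}<1\). For a compactly supported CPwL map \(B\), it
then has a unique bounded solution, and the iterates converge to it geometrically.

\begin{corollary}[Approximation rates]\label{cor:rates}
Consider contractive equations \eqref{eq:fixed} with \(J\subset\Gamma^d\), in the three cases of
Theorem~\ref{thm:main}.
\begin{enumerate}
\item In the Pisot case, \(\mathcal E_T(\varphi)=O(e^{-cT})\) for some \(c>0\), and fixed width suffices.
\item In the Salem case, \(\mathcal E_T(\varphi)=O(\exp(-T^c))\) for some \(c>0\).
\item In every other case, some such equation on \(\R^2\) has a compactly supported Lipschitz solution
for which \(\mathcal E_T(\varphi)=O(\exp(-T^c))\) fails for every \(c>0\), unless \(\NP\subset\Ppoly\).
\end{enumerate}
\end{corollary}

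\begin{proof}
The first two statements follow by realizing the iterates. They hold equally for any scheme that
converges geometrically in the uniform norm.

For (iii), let \(V\) and \(\gamma_0\) be the operator and seed of Theorem~\ref{thm:encode}(i) for an
\(\NP\)-complete language \(\Ll\). Put \(\tau:=(2\beta\sum_j\|A_j\|_{\infty\to\infty})^{-1}\) and
\(\varphi:=\sum_{r\ge0}\tau^rV^r\gamma_0\). The operator \(\tau V\) at least halves uniform norms and Lipschitz
constants. Thus \(\varphi\) is Lipschitz, is supported in \(\Omega\), and solves
\(\varphi=\tau V\varphi+\gamma_0\). Only the term \(r=n\) contributes to \(\varphi(x_e)_{s_0}\), which is therefore
at least \(\tau^n\) for \(e\in\Ll\) and zero otherwise. A rate \(\exp(-T^c)\) would give accuracy \(\tau^n/3\) at
cost \(O(n^{1/c})\). Remark~\ref{rem:basic}(iii) would then place \(\Ll\) in \(\Ppoly\).
\end{proof}

\subsection{Quasicrystals and fractal sets}

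Theorem~\ref{thm:upper} gives fixed width and linear depth for several standard aperiodic
constructions. One is the cascade \(\gamma\mapsto\frac\beta2(\gamma(\beta x)+\gamma(\beta x-1))\) of a
Bernoulli convolution with Pisot parameter \(\beta\). Another is refinement by the golden ratio with
shifts in \(\Z[e^{2\pi i/5}]\subset\mathbb C\), as for Penrose tilings. A third is refinement by a complex
Pisot number \(z\) with shifts in \(\Z[z]\), as for the Rauzy fractal. Finitely many tile types and
orientations are handled by stacking them as components, and no separation condition is needed.

In the other direction, the encoding theorem limits any extension of the network descriptions of
fractals in \cite{DSD} to graph-directed systems with overlaps.

\begin{corollary}[A hard self-similar set]
In case (iii) of Theorem~\ref{thm:main}, there is a compact graph-directed self-similar set
\(F\subset\R^2\), with contraction ratio \(1/\beta\), that has the following property. Unless
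\(\NP\subset\Ppoly\), there are no networks \(\Phi_n\) of cost \(n^{O(1)}\) with \(\Phi_n\ge1\) where
\(\operatorname{dist}_\infty(\cdot,F)\le\beta^{-n}\) and \(\Phi_n\le0\) where
\(\operatorname{dist}_\infty(\cdot,F)\ge2\beta^{-n}\).
\end{corollary}

\begin{proof}
Add a loop with label \(0\) at \(\stp\) to the graph of Theorem~\ref{thm:encode}(i). Let \(F\) be the set of
values of infinite paths from \(s_0\). A path whose symbol sequence is not \(z^*\) first differs from it at
an index \(i<n/L\). As in \eqref{eq:decode}, its value is at distance at least
\(\beta^{L-n}/2\ge2\beta^{-n}\) from \(\beta x_e\). The other paths are runs of the program. By
Lemma~\ref{lem:program}, the distance from \(\beta x_e\) to \(F\) is thus at most \(\beta^{-n}\) for \(e\in\Ll\) and
at least \(2\beta^{-n}\) otherwise. Apply Remark~\ref{rem:basic}(iii).
\end{proof}

\section{Conclusions}\label{sec:conclusions}

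Fixed-width, linear-depth realization of refinement iterates does not require a lattice. It holds
for every Pisot dilation with shifts in the associated number field, and Salem dilations cost at
most a polynomial factor in the width. For every other algebraic dilation and shift group, some
refinement operator can carry out arbitrary nondeterministic polynomial-time computations in its
overlaps. Unless \(\NP\subset\Ppoly\), self-similarity by itself therefore gives neither small exact
networks nor rapid approximation.

Several cases remain open. We do not know whether the width must grow for Salem dilations. The
classification does not cover transcendental data, and its negative half concerns scalar
dilations. The hard operators have matrix masks, and for algebraic data they need either two
variables or stage-dependent masks. In particular, the complexity of the scalar Bernoulli cascade
with dilation \(3/2\) is not determined here. Finally, the lower bounds do not address networks whose
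weights exceed \(2^{n^{O(1)}}\).

\end{document}
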